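# On Nonexpansive Multivalued Mappings with Closed Values in $\ell_p$-Sums of Two Infinite-Dimensional Banach Spaces: A Characterization of Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We consider nonexpansive multivalued self-mappings of bounded closed convex sets whose values are closed, but need not be compact or convex. Let $X_1,X_2$ be infinite-dimensional real Banach spaces and $1\le p<\infty$. We prove that all such mappings in $X_1\oplus_pX_2$ have fixed points if and only if $p=2$ and both factors are Hilbert spaces. We also construct a mapping without fixed points on the unit ball of every infinite-dimensional $L^p$ space, $1<p<\infty$, $p\ne2$. Thus Lim's theorem for uniformly convex spaces does not extend from compact values to closed values. It already fails when a single non-Euclidean plane is added to $\ell_2$. The constructions rest on an auxiliary pursuit problem.

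## 1. Introduction and the Problem Statement

Let $C$ be a nonempty closed convex set in a real Banach space $X$. Write $\mathcal{CB}(C)$ for the family of its nonempty closed bounded subsets and $\mathcal H$ for the Hausdorff metric. A mapping $T:C\to\mathcal{CB}(C)$ is *nonexpansive* if $\mathcal H(T(x),T(x'))\le\|x-x'\|$ for all $x,x'\in C$. We are concerned with the problem

$$(FP)\quad \text{Find } \bar x\in C \text{ such that } \bar x\in T(\bar x). \tag{1.1}$$

For strict contractions, Nadler [1] solved (FP) without compactness or convexity of the values. His iteration underlies the existence theory for systems of set-valued variational-like inequalities and equilibrium problems, see Ding and Wang [2] and Mahdioui and Chadli [3]. Once each inequality has been solved with its multivalued term frozen, the system of [3] reads

$$x_i=S_i(u_i,v_i),\qquad u_i\in R_i(x_1),\qquad v_i\in A_i(x_2),\qquad i=1,2. \tag{1.2}$$

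Here $K_i\subset X_i$ is closed and convex, and $R_i:K_1\to\mathcal{CB}(X_1^*)$ and $A_i:K_2\to\mathcal{CB}(X_2^*)$ have Lipschitz constants $k_i,\mu_i>0$. The mapping $S_i:X_1^*\times X_2^*\to K_i$ has Lipschitz constants $b_i,c_i>0$ in its two arguments. In [3], the iteration is carried out in $X_1\oplus_1X_2$ under the condition

$$\Lambda=\max\{b_1k_1+b_2k_2,\ c_1\mu_1+c_2\mu_2\}<1. \tag{1.3}$$

This raises the question of which product spaces retain the underlying fixed point principle when the contraction constant reaches $1$.

The classical theorems for constant $1$ require compact values. They are due to Markin [4] in Hilbert spaces, Lami Dozo [5] under Opial's condition, and Lim [6] in uniformly convex spaces; see also Kirk and Massa [7]. Lim's theorem states that (FP) is solvable if $X$ is uniformly convex, $C$ is bounded, and $T$ is nonexpansive with compact values. For single-valued mappings, a recent preprint [8] treats all reflexive spaces. It has long been asked whether the compactness of the values can be removed, with or without convexity; see [9, 10] for open problems of this kind.

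We say that $X$ has *property (P)* if (FP) has a solution for every nonempty bounded closed convex $C\subset X$ and every nonexpansive $T:C\to\mathcal{CB}(C)$. Our main result, Theorem 3.7, is the following.

> If $X_1,X_2$ are infinite-dimensional and $1\le p<\infty$, then $X_1\oplus_pX_2$ has property (P) if and only if $p=2$ and $X_1,X_2$ are Hilbert spaces.

"Hilbert" is always meant isometrically. No smoothness, strict convexity, or reflexivity is assumed.

### 1.1. Some Special Cases

1. An infinite-dimensional space $X$ is a Hilbert space if and only if $X\oplus_2X$ has (P).
2. Infinite-dimensional spaces $L^p(\mu)$ with $1<p<\infty$, $p\ne2$, fail (P). Theorem 3.4 provides a counterexample defined on the whole space, with values in the unit ball.
3. By Theorem 3.5, $F\oplus_2\ell_2$ fails (P) for every non-Euclidean normed plane $F$. Taking $F=\ell_q^2$ with $q$ close to $2$ gives counterexamples in spaces that are uniformly convex, uniformly smooth, satisfy Opial's condition, and are arbitrarily close to $\ell_2$ in the Banach–Mazur distance.

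Section 2 collects the finite-dimensional geometry. Section 3 introduces the auxiliary problem and proves the theorems. Section 4 compares them with earlier work and describes their limits.

## 2. Preliminaries

Fix $1\le p<\infty$. The norm of $A\oplus_pB$ is $(\|x\|^p+\|y\|^p)^{1/p}$, and $\mathbb B_E$ is the closed unit ball of $E$. For $h\in E\setminus\{0\}$, put

$$J(h)=\{\varphi\in E^*:\|\varphi\|=1,\ \varphi(h)=\|h\|\},\qquad j(h)=\|h\|^{p-1}J(h).$$

Thus $j$ is the subdifferential of $\|\cdot\|^p/p$, and $j(x,y)=j(x)\times j(y)$ in $A\oplus_pB$ when $x,y\neq0$. We write $s^{\langle p-1\rangle}=|s|^{p-1}\operatorname{sgn}s$. If $v\ne0$ and $h$ is sufficiently close to $v$, then

$$\varphi(v)\ge\|h\|^{p-1}\bigl(\|h\|-\|h-v\|\bigr)>0\qquad\forall\varphi\in j(h). \tag{2.1}$$

*Definition 2.1.* Let $E$ be finite-dimensional. A nonzero $f\in E^*$ is *blocking* if there is $r\in E\setminus\{0\}$ such that $\varphi(r)\le0$ whenever $f(h)<0$ and $\varphi\in J(h)$.

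*Remark 2.2.* For such an $r$, oddness of $J$ gives $\varphi(r)\ge0$ whenever $f(h)>0$. If $f\neq0$ is not blocking, compactness of the unit sphere provides finitely many $h_i\in E$ and $\varphi_i\in J(h_i)$ with

$$f(h_i)<0\ \text{ for all } i,\qquad \max_i\varphi_i(r)>0\quad\forall r\ne0. \tag{2.2}$$

The second condition implies that every element of $E^*$ is a nonnegative combination of the $\varphi_i$. In a Euclidean space, every nonzero functional is blocking.

*Definition 2.3.* A nonzero finite-dimensional normed space is *irreducible* (for the exponent $p$) if it has no decomposition $\mathbb Rv\oplus_pE_0$ with $v\neq0$.

**Lemma 2.4.** *If $p=2$, every non-Euclidean plane is irreducible, and every normed space that is not an inner product space contains one. If $p\ne2$, every normed space of dimension at least three has an irreducible subspace.*

*Proof.* For $p=2$, a reducible plane is Euclidean, and a norm satisfying the parallelogram law comes from an inner product [11].

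Let $p\neq2$. A three-dimensional space with no irreducible subspace splits twice, so it is $\ell_p^3$. In $\ell_p$, the equality $\|x+y\|^p+\|x-y\|^p=2\|x\|^p+2\|y\|^p$ holds only for disjointly supported $x,y$, see [12]. The plane $\{(s,t,s+t)\}\subset\ell_p^3$ contains no two nonzero disjointly supported vectors. It is therefore irreducible, a contradiction. $\square$

**Lemma 2.5.** *Let $E$ be irreducible, $f\in E^*\setminus\{0\}$, $v\in E$, and $c\in\mathbb R$. Suppose that*

$$\varphi(v)=c\,f(h)^{\langle p-1\rangle}\qquad\forall h\notin\ker f,\ \forall\varphi\in j(h).$$

*Then $v=0$ and $c=0$.*

*Proof.* Suppose $v\ne0$. If $f(v)=0$, then $f$ takes both signs near $v$, contrary to (2.1). So $f(v)\ne0$. For $x\in\ker f$, the convex function $t\mapsto\|x+tv\|^p$ has at every $t\neq0$ a derivative that does not depend on $x$. Hence $\|x+tv\|^p-\|x\|^p=\|tv\|^p$, that is, $E=\mathbb Rv\oplus_p\ker f$. This is excluded. Thus $v=0$, and then $c=0$. $\square$

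**Lemma 2.6.** *Let $A$ be irreducible and $B$ finite-dimensional. If $f_A\ne0$ and $f_B\ne0$, then $f=(f_A,f_B)$ is not blocking on $A\oplus_pB$.*

*Proof.* Suppose that $r=(a,b)$ is as in Definition 2.1. Fix $y_0$ with $f_B(y_0)=1$ and $\chi_0\in j(y_0)$. Let $x\notin\ker f_A$ and $\psi\in j(x)$. For $s\ne0$, we have $(\psi,s^{\langle p-1\rangle}\chi_0)\in j(x,sy_0)$. Therefore $\psi(a)+s^{\langle p-1\rangle}\chi_0(b)$ is nonpositive for $s<-f_A(x)$ and nonnegative for $s>-f_A(x)$. Letting $s\to-f_A(x)\neq0$ gives

$$\psi(a)=\chi_0(b)\,f_A(x)^{\langle p-1\rangle}.$$

By Lemma 2.5, $a=0$. The same identity with the factors interchanged now gives $\chi(b)=0$ for all $y\notin\ker f_B$ and $\chi\in j(y)$. By (2.1), $b=0$, which contradicts $r\ne0$. $\square$

**Lemma 2.7.** *Let $Z$ be an infinite-dimensional Banach space. If $p=2$, assume that $Z$ contains no isometric copy of $F\oplus_2\ell_2$ with $F$ a non-Euclidean plane. Let $A\subset Z$ be irreducible and $W\subset Z$ a closed subspace of finite codimension. Then there is a finite-dimensional $A'\subset W$ such that $A+A'$ is irreducible and strictly contains $A$.*

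*Proof.* Consider the compact set

$$Q=\{(e,g,c)\in A\times A^*\times[0,1]:\ \|g\|=1,\ \|e\|+c=1\}.$$

Each pair $(h,\varphi)$ with $h\in A\setminus\{0\}$ and $\varphi\in j(h)$ defines a closed condition on $Q$:

$$\varphi(e)g(h)=c|g(h)|^p. \tag{2.3}$$

By Lemma 2.5, no point of $Q$ satisfies all these conditions. Hence no point satisfies those belonging to some finite set $\Sigma$ of pairs. Enlarge $\Sigma$ so that its functionals span $A^*$, and extend them to $Z$ with the same norms. Shrinking $W$, we may assume that they vanish on $W$ and that $A\cap W=\{0\}$.

Let $A'\subset W$ be nonzero and finite-dimensional, and suppose that $A+A'=\mathbb Rv\oplus_pE_0$ with $\|v\|=1$. Let $f$ have kernel $E_0$ and satisfy $f(v)=1$. Write $v=e+w$ with $e\in A$, $w\in A'$. For $(h,\varphi)\in\Sigma$, the decomposition gives

$$\varphi(e)f(h)=\varphi(v)f(h)=|f(h)|^p.$$

If $f|_A\ne0$, normalizing produces a point of $Q$ satisfying (2.3) on $\Sigma$, which is impossible. Thus $A\subset E_0$, and consequently the quotient $(A+A')/A$ is reducible.

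The lemma therefore holds if $(A+W)/A$ has an irreducible subspace. By Lemma 2.4, it remains to consider the case where $p=2$ and this quotient is an inner product space.

Suppose that $A+\mathbb Rw$ is reducible for every nonzero $w\in W$. In the preceding argument we then have $E_0=A$. Since $p=2$, it follows that $\varphi(e)=\varphi(v)=f(h)=0$ on $\Sigma$, so $e=0$. Hence $A+W=A\oplus_2W$, and $W$ is isometric to the quotient. Thus $W$ is an infinite-dimensional Hilbert space. Since $A$ contains a non-Euclidean plane, this contradicts the assumption on $Z$. $\square$

**Lemma 2.8.** *In a finite-dimensional Euclidean space, let $K_0,K_1$ be nonempty compact convex sets, $\Delta$ a closed set, and $\varepsilon>0$. Suppose that $d(\Delta,K_1)\le\varepsilon<d(\Delta,K_0)$. Then there are $z\in\Delta$ and $q\in\operatorname{co}(K_0\cup K_1)$ such that $|z-q|=d(q,\Delta)=\varepsilon$ and the functional $f=\langle z-q,\cdot\rangle$ satisfies $\max_{K_1}f\ge\max_{K_0}f$.*

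*Proof.* Put $K_\tau=(1-\tau)K_0+\tau K_1$, and take the least $\tau\in(0,1]$ with $d(\Delta,K_\tau)=\varepsilon$. Let this distance be attained at $z\in\Delta$ and $q=(1-\tau)q_0+\tau q_1$, where $q_i\in K_i$. Since $q$ maximizes $f$ on $K_\tau$, the point $q_1$ maximizes $f$ on $K_1$. If $\tau<1$, then $q_0$ maximizes $f$ on $K_0$; if $\tau=1$, we choose it so.

If $f(q_0)>f(q_1)$, then for small $s>0$ the point $q+s(q_0-q_1)\in K_{\tau-s}$ is at distance less than $\varepsilon$ from $z$. This contradicts the choice of $\tau$. $\square$

We also need the theorems of Ekeland [13] and Asplund [14] in the following form.

**Lemma 2.9.** *(i) Let $\Psi$ be continuous and bounded above on a complete metric space, and let $\varepsilon,\lambda>0$. There is a point $z$ with $\Psi(z)\ge\sup\Psi-\varepsilon$ and $\Psi(z')\le\Psi(z)+\lambda d(z,z')$ for all $z'$.*

*(ii) A continuous convex function on a Hilbert space is Fréchet differentiable on a dense set.*

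## 3. Characterization by an Auxiliary Pursuit Problem

We shall define $T(x)$ as a set of positions from which an evader can stay ahead of an equally fast pursuer located at $x$.

An *arrow* is a triple $(z,z',\varphi)$ with $z\ne z'$ and $\varphi\in J(z'-z)$. A *tree* is a finitely branching rooted tree whose vertices are labelled by points of the space, and whose edge from a vertex $z$ to a child $z'$ is labelled by an arrow $(z,z',\varphi)$. Different vertices may have the same label.

**Lemma 3.1.** *Let $C$ be a closed convex set in a Banach space $X$. Suppose that an infinite tree has its vertices in a bounded subset of $C$ and satisfies the following conditions.*

*(i) Every point of $X$ has a neighbourhood meeting the segments $[z,z']$ of only finitely many edges.*

*(ii) Let $z$ be a vertex other than the root, and let $\varphi_0$ be the functional of the arrow entering it. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, whenever $x\in C$ and $\varphi_0(z-x)\ge\varepsilon$, some arrow $(z,z',\varphi)$ leaving $z$ satisfies $\varphi(z-x)\ge\varepsilon'$.*

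*Then there is a nonexpansive $T:C\to\mathcal{CB}(C)$ without fixed points whose values lie in the union of the segments.*

*Proof.* We assign a number $\varepsilon_\alpha>0$ to each edge $\alpha=(z_\alpha,z'_\alpha,\varphi_\alpha)$. An edge leaving the root receives its length. If an edge has received $\varepsilon$, all edges following it receive the number $\varepsilon'$ from (ii). Define

$$T(x)=\bigcup_\alpha\{y\in[z_\alpha,z'_\alpha]:\ \varphi_\alpha(y-x)\ge\varepsilon_\alpha\}. \tag{3.1}$$

This set is bounded, is closed by (i), and does not contain $x$. It is nonempty when $x$ is the root.

Let $y\in T(x)$, with corresponding edge $\alpha$, and let $x'\in C$. Let $x_s$, $0\le s\le\|x'-x\|$, travel from $x$ to $x'$ at unit speed. Let $y_s$ travel from $y$ towards $z'_\alpha$ at unit speed. Since $\varphi_\alpha$ norms the direction of this motion, $\varphi_\alpha(y_s-x_s)$ is nondecreasing. When $y_s$ reaches $z'_\alpha$, condition (ii) supplies a following edge $\beta$ with $\varphi_\beta(y_s-x_s)\ge\varepsilon_\beta$, and we continue along $\beta$.

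Infinitely many changes of edge cannot occur in finite time, since these edges would accumulate at a point, contrary to (i). We thus reach some $y'\in T(x')$ with $\|y'-y\|\le\|x'-x\|$. Hence all values are nonempty and $T$ is nonexpansive. $\square$

The infinite trees will be assembled from finite pieces.

*Definition 3.2.* Let $E$ be finite-dimensional and $L\subset E$. A vertex $z$ of a tree in $E$ is *safe against $L$* if, for every $x\in L\setminus\{z\}$, some arrow $(z,z',\varphi)$ leaving $z$ satisfies $\varphi(z-x)>0$. A *plan against $L$* is a finite tree in which every vertex other than a leaf is safe against $L$.

Given sets $G\subset\Omega\subset E$, the auxiliary problem for a point $z\in\Omega$ is

$$(AP)\quad\text{Find a plan against } L \text{ with root } z,\text{ vertices in }\Omega,\text{ and leaves in } G. \tag{3.2}$$

We call $z$ *winning* if (AP) is solvable. Points of $G$ are winning. A point of $\Omega$ is also winning if it can be made safe by finitely many arrows ending at winning points.

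**Proposition 3.3.** *Let $K_0,K_1\subset E$ be nonempty compact convex sets with*

$$\max_{K_1}f<\max_{K_0}f\qquad\text{for every blocking } f\in E^*. \tag{3.3}$$

*Then, for every $\eta>0$, each point of $K_1$ is the root of a plan against $E$ whose vertices are within $\eta$ of $\operatorname{co}(K_0\cup K_1)$ and whose leaves are within $\eta$ of $K_0$.*

*Proof.* Fix an auxiliary Euclidean norm, and choose $\varepsilon>0$ so that its ball of radius $2\varepsilon$ lies in $\eta\mathbb B_E$. Let $\Omega$ and $G$ be the open Euclidean $2\varepsilon$-neighbourhoods of $\operatorname{co}(K_0\cup K_1)$ and $K_0$. Translates of plans against $E$ are plans against $E$, so the winning points form an open set. Its complement $\Delta$ satisfies $d(\Delta,K_0)\ge2\varepsilon$.

Suppose that $\Delta$ meets $K_1$, and take $z,q,f$ from Lemma 2.8. Then $z\in\Omega$, and $f$ is not blocking by (3.3). Choose $h_i,\varphi_i$ as in (2.2). For small $s>0$, the points $z+sh_i$ lie in the open Euclidean ball of radius $\varepsilon$ about $q$, so they are winning. The arrows $(z,z+sh_i,\varphi_i)$ make $z$ safe. Thus $z$ is winning, a contradiction. $\square$

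The next two proofs use the following data, available for $1<p<\infty$. For $k\geq1$, put

$$\eta_k=2^{-k}/40,\qquad \rho_k=(1-2^{-k})/10,$$

so that $\rho_{k+1}=\rho_k+2\eta_k$. Choose vectors $\xi_k\in\ell_p$ with successive disjoint finite supports such that $\|\xi_k\|=1/2$ and $\|\xi_k\|_\infty<\eta_k/2$. Let $N_k$ be the last index in the support of $\xi_{k+1}$. In $\ell_p^{N_k}$, consider the closed balls

$$K_1^k=B(\xi_k,\rho_k),\qquad K_0^k=B(\xi_{k+1},\rho_k+\eta_k).$$

If $f\neq0$ has at most two nonzero coordinates, then $|f(\xi_k-\xi_{k+1})|<\eta_k\|f\|$. Hence, for such $f$,

$$\max_{K_1^k}f<\max_{K_0^k}f. \tag{3.4}$$

The open $\eta_k$-neighbourhood $G_k$ of $K_0^k$ lies in $K_1^{k+1}$. The open $\eta_k$-neighbourhood $\Omega_k$ of $\operatorname{co}(K_0^k\cup K_1^k)$ lies within $1/10$ of $[\xi_k,\xi_{k+1}]$. Points of this segment have norm between $1/4$ and $1/2$. By disjointness of supports,

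$$\Omega_k\subset\tfrac34\mathbb B_{\ell_p},\qquad d(\Omega_k,\Omega_l)\ge\tfrac1{20}\quad\text{if }|k-l|\ge2. \tag{3.5}$$

**Theorem 3.4.** *Let $1<p<\infty$, $p\ne2$, and let $X=L^p(\mu)$ be infinite-dimensional. Then there is a nonexpansive mapping $T:X\to\mathcal{CB}(\mathbb B_X)$ without fixed points.*

*Proof.* The closed span of a sequence of disjointly supported unit vectors of $X$ is isometric to $\ell_p$ and is the range of a norm-one projection. Composing with this projection, we may assume that $X=\ell_p$.

Let $f$ be blocking on $\ell_p^N$, with associated vector $r$. By continuity and oddness,

$$\sum_ir_ih_i^{\langle p-1\rangle}=0\qquad\forall h\in\ker f.$$

Testing with $h=f_le_i-f_ie_l$ shows that $r_i=cf_i^{\langle p-1\rangle}$ for some $c\neq0$. Suppose that $f$ has three nonzero coordinates. Take $h$ supported on them, with the products $f_ih_i$ equal to $1,1,-2$. This gives $2=2^{p-1}$, which is false. So blocking functionals have at most two nonzero coordinates.

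By (3.4) and Proposition 3.3, every point of $K_1^k$ is the root of a plan against $\ell_p^{N_k}$ with vertices in $\Omega_k$ and leaves in $K_1^{k+1}$. Start at $\xi_1$, and at stage $k$ attach such a plan to each current leaf. Extend all functionals to $\ell_p$ by zero coordinates.

Each stage has finitely many edges, so (3.5) gives condition (i) of Lemma 3.1. By Remark 2.2, the functional entering a vertex can be written on $\ell_p$ as $\sum\lambda_i\varphi_i$, where $\lambda_i\ge0$ and the $\varphi_i$ are the outgoing functionals. Thus (ii) holds with $C=\ell_p$ and $\varepsilon'=\varepsilon/\sum\lambda_i$. Lemma 3.1 applies. $\square$

In $F\oplus_2\ell_2^N$, every nonzero functional vanishing on $F$ is blocking, so this argument is not available. We compensate by shaping the boundary of $C$ so that it restricts the pursuer.

**Theorem 3.5.** *If $F$ is a non-Euclidean normed plane, then $X=F\oplus_2\ell_2$ fails property (P).*

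*Proof.* Here $p=2$. Write points of $X$ as $(t,u)$. Fix an auxiliary inner product on $F$, with norm $|\cdot|$, and use it to identify functionals with vectors.

*Step 1: the set $C$.* Choose $t_n\in F$ with $|t_n|=1$ and $\delta_n\in(0,1/4)$, $n\geq1$, such that the caps

$$Q_n=\{t:\ |t|\le1,\ \langle t_n,t\rangle\ge1-2\delta_n\}$$

are pairwise disjoint. Put $w_{2m-1}=e_m$ and $w_{2m}=-e_m$, and define

$$a_n(t,u)=\max\{0,\ \langle t_n,t\rangle-1+\delta_n+\delta_n\langle w_n,u\rangle\},$$

$$\Phi(t,u)=|t|^2+\sum_n2^{-n}a_n(t,u)^2,\qquad C=\{(t,u):\ \Phi(t,u)\le1,\ \|u\|\le1\}.$$

The function $\Phi$ is convex and $C^1$, and $C$ is bounded, closed, and convex. On $C$, the inequality $a_m>0$ implies $t\in Q_m$. Thus at most one $a_m$ is positive, and in that case

$$\nu:=\tfrac12\nabla\Phi=(t+\gamma t_m,\ \gamma\delta_mw_m),\qquad \gamma=2^{-m}a_m\in(0,1). \tag{3.6}$$

Both components $\nu_F,\nu_W$ of this vector are nonzero.

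For $\|u\|\le3/4$ we have

$$\Phi((1-2\delta_n)t_n,u)<1,\qquad \Phi(t_n,u)\ge1+2^{-n}\delta_n^2/16.$$

Hence $\Phi(s_n(u)t_n,u)=1$ for a unique $s_n(u)\in(1-2\delta_n,1)$. For fixed $n$, this number stays away from $1$ uniformly in $u$, and $a_n>0$ at that point.

*Step 2: the claim for one stage.* Fix $k$, and put $N=N_k$, $W=\ell_2^N$, and $E=F\oplus_2W$. Let $P_k$ be the natural projection of $X$ onto $E$, and let $L_k=P_k(C)$. This set is compact because $C$ is weakly compact. Define

$$\Phi_k(t)=|t|^2+\sum_{n>2N}2^{-n}a_n(t,0)^2,\qquad D_k=\{(t,u)\in C\cap E:\ \Phi_k(t)<1\}.$$

Then $D_k\subset D_{k+1}$. A point of $C\cap E$ belongs to $D_k$ exactly when $\Phi<1$ or $a_m>0$ for some $m\le2N$.

Consider (AP) against $L_k$, with vertices in $D_k\cap\{u\in\Omega_k\}$ and leaves in $D_k\cap\{u\in G_k\}$. We claim that every point of $D_k$ with $u\in K_1^k$ is winning. Suppose otherwise, and let $\Delta$ be the closure of the set of nonwinning points of $D_k$.

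*Step 3: an extremal point of $\Delta$.* Apply Lemma 2.8 in $W$, with $\varepsilon=\eta_k/2$, to the compact projection of $\Delta$. We obtain a point $u_*\in\Omega_k$ of this projection and a point $q$. Replace $q$ by $(q+u_*)/2$, so that $u_*$ is the unique point of the projection nearest to $q$. By (3.4), $u_*-q$ lies on no coordinate axis. Fix $n\le2N$ with $\langle w_n,u_*-q\rangle<0$.

On $\{\Phi_k<1\}$, define the strictly convex function

$$b(t)=\frac1{1-\Phi_k(t)}-M\langle t_n,t\rangle,$$

and put $b=+\infty$ elsewhere. Choose $M$ so large that, for all $\|u\|\le3/4$ and $s=s_n(u)$,

$$\nabla b(st_n)=-\kappa t_n,\qquad \kappa=M-\frac{2s}{(1-s^2)^2}\in(0,M). \tag{3.7}$$

By (3.6) and (3.7), $s_n(u)t_n$ is the unique minimizer of $b$ on the fibre $\{t:\Phi(t,u)\le1\}$.

For $\theta>0$, let $z=(t,u)$ minimize over $\Delta$ the lower semicontinuous function

$$g(t,u)=\tfrac12\|u-q\|^2+\theta b(t).$$

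The function $b$ is bounded below and is finite on a dense subset of $\Delta$. Hence $z\in D_k$, and $u\to u_*$ as $\theta\to0$. Fix $\theta$ so small that $u\in\Omega_k$, that $u-q$ lies on no coordinate axis, and that

$$\langle w_n,u-q\rangle+2\theta M<0. \tag{3.8}$$

Put $f=\nabla g(z)=(\theta\nabla b(t),u-q)$. The open set

$$O=\{z'=(t',u')\in E:\ \Phi(z')<1,\ u'\in\Omega_k,\ g(z')<g(z)\}$$

is contained in $D_k\setminus\Delta$, so its points are winning. We shall show that all points of $D_k$ near $z$ are winning, which contradicts $z\in\Delta$.

*Step 4: the available directions.* If $\Phi(z)<1$, put $\Gamma=\{h\in E:f(h)<0\}$. If $\Phi(z)=1$, put $\Gamma=\{h\in E:f(h)<0,\ \nu(h)<0\}$, with $\nu$ given by (3.6) at $z$. In both cases, $z+sh\in O$ for $h\in\Gamma$ and small $s>0$. Let

$$R=\{r\in E\setminus\{0\}:\ \varphi(r)\le0\ \ \forall h\in\Gamma,\ \forall\varphi\in J(h)\}.$$

Suppose that $R$ is empty. Compactness gives finitely many $h_i\in\Gamma$ and $\varphi_i\in J(h_i)$ with $\max_i\varphi_i>0$ off the origin. For a fixed small $s$ and all $z'$ near $z$, the arrows $(z',z'+sh_i,\varphi_i)$ end in $O$ and make $z'$ safe. This is the required contradiction.

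If $\Phi(z)<1$, then $\nabla b(t)\ne0$, because $t$ does not minimize $b$ on its fibre. In that case $R$ is empty by Lemma 2.6. We may therefore assume that $\Phi(z)=1$ and $R\ne\emptyset$. We show that

$$\nu(r)<0\qquad\forall r\in R. \tag{3.9}$$

Let $r=(r_F,r_W)\in R$. The vectors $u-q$ and $\nu_W$ are linearly independent. Hence there is a linear map $U:F\to W$ with $(t',Ut')\in\ker f\cap\ker\nu$ for all $t'$, and there is $u_0$ with $(0,u_0)\in\Gamma$. The vector $(t',Ut'+su_0)$ belongs to $\Gamma$ for $s>0$ and to $-\Gamma$ for $s<0$. Letting $s\to0$, we obtain

$$\psi(r_F)=-\langle Ut',r_W\rangle\qquad\forall t'\neq0,\ \forall\psi\in j(t').$$

The right side is linear in $t'$, and $F$ is irreducible. By Lemma 2.5 this linear functional is zero, and then $r_F=0$ by (2.1).

Consequently, the functional $(0,r_W)$ is nonpositive on $\Gamma$. Farkas' lemma gives $(0,r_W)=\alpha f+\beta\nu$ with $\alpha,\beta\ge0$. Since $\nu_F\ne0$ and $r\ne0$, we have $\alpha>0$. The equation

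$$\alpha\theta\nabla b(t)+\beta\nu_F=0$$

says that $t$ minimizes $b$ on its fibre. Thus $t=s_n(u)t_n$, the index in (3.6) is $m=n$, and $\beta/\alpha=\theta\kappa/|\nu_F|\le2\theta M$. By (3.8),

$$\nu(r)=\alpha\gamma\delta_n\Bigl(\langle w_n,u-q\rangle+\frac\beta\alpha\gamma\delta_n\Bigr)<0.$$

This proves (3.9).

*Step 5: use of the boundary.* By (3.9) and compactness, there are finitely many $h_i\in\Gamma$ and $\varphi_i\in J(h_i)$ such that $\max_i\varphi_i(r)>0$ for all unit vectors $r$ with $\nu(r)\ge0$. This remains true when $\nu$ is replaced by any sufficiently close functional.

Let $z'\in E$ be near $z$ with $\Phi(z')=1$, and put $\nu'=\frac12\nabla\Phi(z')$. By (3.6), $\nu'=\nu'\circ P_k$. Convexity of $\Phi$ therefore gives $\nu'(z'-x)\ge0$ for all $x\in L_k$. The arrows $(z',z'+sh_i,\varphi_i)$, with a fixed small $s$, make $z'$ safe against $L_k$ and end in $O$. Thus all boundary points near $z$ are winning.

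By Lemma 2.6, $-\nu$ is not blocking. Choose $h_i',\varphi_i'$ for it as in (2.2), so that $\nu(h_i')>0$. If $\Phi(z')<1$ and $z'$ is sufficiently near $z$, each ray $z'+sh_i'$, $s>0$, meets $\{\Phi=1\}$ at one of the winning points just found. Hence $z'$ is winning as well. This contradiction proves the claim of Step 2.

*Step 6: the infinite tree.* Start at $(0,\xi_1)$, and at stage $k$ attach to each leaf a plan furnished by the claim. Extend its functionals to $X$ by composition with $P_k$. Condition (i) of Lemma 3.1 follows from (3.5).

Let $z$ be a vertex whose outgoing arrows belong to stage $k$, with incoming functional $\varphi_0$. All these functionals factor through $P_k$. On the compact set $\{x\in L_k:\varphi_0(z-x)\ge\varepsilon\}$, the maximum of $\varphi(z-x)$ over the outgoing arrows is continuous and positive. It therefore has a positive lower bound. This is condition (ii), and Lemma 3.1 completes the proof. $\square$

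The positive half of the characterization has a short variational proof.

**Theorem 3.6.** *Every Hilbert space $H$ has property (P).*

*Proof.* Suppose that $C$ is bounded, closed, and convex, and that a nonexpansive $T:C\to\mathcal{CB}(C)$ has no fixed point. Let $P_C$ be the metric projection. The set $\mathcal G=\{(x,y):y\in T(P_Cx)\}$ is closed in $H\times H$ and misses the diagonal. For $(x,y)\in\mathcal G$, a unit vector $h$, and $s>0$, nonexpansiveness provides $k$ with

$$\|k\|\le1+s,\qquad (x+sh,y+sk)\in\mathcal G. \tag{3.10}$$

On $\mathcal G$, put $d=\|y-x\|$ and $e=(y-x)/d$. Define

$$\sigma(a)=\sup_{\mathcal G}\langle x-a,e\rangle\le\sup_{y\in C}\|y-a\|.$$

This function is convex and Lipschitz, and it is positive on a nonempty open set. By Lemma 2.9(ii) and a translation, we may assume that $\sigma(0)>0$ and that $\sigma$ has a Fréchet gradient $\zeta$ at $0$.

Put $\Psi=\langle x,e\rangle$ and $\Theta=\|x-\Psi e\|$. For $0<\varepsilon<1$, apply Lemma 2.9(i) to $\Psi-\varepsilon\Theta$ on $\mathcal G$, with the sum metric and $\lambda=\varepsilon/4$. At the resulting point $(x,y)$ we have $\Psi\to\sigma(0)$ as $\varepsilon\to0$, so we may assume $\Psi>0$. A move (3.10) increases $\Psi-\varepsilon\Theta$ by at most $\varepsilon s/2+o(s)$.

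Suppose $\Theta>0$. Put $n=(x-\Psi e)/\Theta$ and use (3.10) with $h=-n$. With $\kappa=(1+\langle n,k\rangle)/d\ge-s/d$, differentiation of $\Psi$ and of $\Theta^2=\|x\|^2-\Psi^2$ gives the new values

$$\Psi'=\Psi+s\Theta\kappa+o(s),\qquad\Theta'=\Theta-s(1+\Psi\kappa)+o(s).$$

The increase is at least $\varepsilon s+o(s)$, a contradiction. Hence $\Theta=0$ and $x=\Psi e$.

Now use $h=e$. Then $\Psi'=\Psi+s+o(s)$ and $\Theta'\le s\Psi/d+o(s)$. It follows that $1-\varepsilon\Psi/d\le\varepsilon/2$, so $d\le2\varepsilon\sigma(0)$.

Finally, $\sigma(a)\ge\Psi-\langle a,e\rangle$ for every $a$. Taking $a$ of norm $s$ in the direction of $-(e+\zeta)$ gives

$$s\|e+\zeta\|\le\sigma(0)-\Psi+o(s),$$

with $o(s)$ independent of $\varepsilon$. Thus $e\to-\zeta$ as $\varepsilon\to0$. Both $x$ and $y$ then converge to $-\sigma(0)\zeta$, so $\mathcal G$ meets the diagonal, a contradiction. $\square$

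**Theorem 3.7.** *Let $X_1,X_2$ be infinite-dimensional real Banach spaces and $1\le p<\infty$. Then $X=X_1\oplus_pX_2$ has property (P) if and only if $p=2$ and $X_1,X_2$ are Hilbert spaces.*

*Proof.* Sufficiency is Theorem 3.6. For necessity, suppose that $p\ne2$ or, after interchanging the factors, that $X_1$ is not a Hilbert space. Property (P) passes to closed subspaces. By Theorem 3.5, we may therefore assume that Lemma 2.7 applies to $X_1$.

By Lemma 2.4, choose an irreducible $A_0\subset X_1$. Put $B_0=\{0\}$ and $Z_0=\{0\}$. For $k\geq0$, let $\tau_k=2^{-k-3}$, and define $r_0=1$, $r_{k+1}=r_k+\tau_k$. Thus $r_k\le5/4$.

Suppose that we have constructed $E_k=A_k\oplus_pB_k$, with $A_k$ irreducible and $B_k$ finite-dimensional, and a finite tree in $E_k$ with set of leaves $Z_k$. Suppose also that both components of every leaf have norm at most $r_k$, and that the functionals of the tree have been extended to $X$ with norm one.

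By Lemma 2.7, enlarge $A_k$ to an irreducible $A_{k+1}\ne A_k$ by adjoining vectors of $X_1$ annihilated by all these functionals. Enlarge $B_k$ to $B_{k+1}\neq B_k$ by adjoining one vector of $X_2$ with the same property. Choose unit vectors $a\in A_{k+1}$ and $b\in B_{k+1}$ with $d(a,A_k)=d(b,B_k)=1$. Define

$$M_k=\operatorname{co}\Bigl(\bigl(r_k\mathbb B_{A_k}\times\{b\}\bigr)\cup\bigl(\{a\}\times r_k\mathbb B_{B_k}\bigr)\Bigr).$$

Both components of every point of $M_k$ have norm at most $r_k$. Modulo $E_k$, such a point equals $(\lambda a,(1-\lambda)b)$ for some $\lambda\in[0,1]$. Hence

$$d(M_k,E_k)\ge\tfrac12. \tag{3.11}$$

Put $K_1=\operatorname{co}Z_k$ and $K_0=M_k+\frac{\tau_k}{2}\mathbb B_{E_{k+1}}$. By Lemma 2.6, a blocking functional on $E_{k+1}$ depends on only one component. The projection of $M_k$ on either factor contains that of $K_1$, so (3.3) holds.

By Proposition 3.3, we can attach to each leaf a plan against $E_{k+1}$ with vertices within $\tau_k$ of $\operatorname{co}(M_k\cup Z_k)$ and leaves within $\tau_k$ of $M_k$. Let $Z_{k+1}$ be the set of new leaves, and extend the new functionals to $X$ by the Hahn–Banach theorem. This completes stage $k$.

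Let $Y$ be the closure of $\bigcup_kE_k$, and let $C=3\mathbb B_Y$. The resulting infinite tree lies in $C$. We verify the two conditions of Lemma 3.1.

For (i), let $k\geq1$ and $x=(1-\lambda)x'+\lambda x''$, where $x'\in\operatorname{co}Z_k$, $x''\in M_k$, and $\lambda\in[0,1]$. We have $\|x'-x''\|\le5$. By (3.11) at stage $k-1$, also $d(x',E_{k-1})\ge1/4$. Since $x'\in E_k$, (3.11) at stage $k$ now gives

$$d(x,E_{k-1})\ge\max\Bigl\{\frac\lambda2,\ \frac14-5\lambda\Bigr\}\ge\frac1{44}.$$

For large $k$, all segments of stage $k$ are therefore at distance at least $1/100$ from $E_{k-1}$. On the other hand, $d(y,E_{k-1})\to0$ for every $y\in Y$. Each stage is finite and $Y$ is closed, so (i) follows.

For (ii), consider a vertex whose outgoing functionals $\varphi_i$ belong to stage $k$. By Remark 2.2, its incoming functional satisfies $\varphi_0=\sum\lambda_i\varphi_i$ on $E_{k+1}$, with $\lambda_i\ge0$ not all zero. Every vector adjoined at a later stage is annihilated by $\varphi_0$ and by all the $\varphi_i$. The identity therefore holds on $Y$, and (ii) follows with $\varepsilon'=\varepsilon/\sum\lambda_i$.

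By Lemma 3.1, $X$ fails (P). $\square$

The space $\ell_2\oplus_1\ell_2$ fails (P). Nevertheless, the particular structure of (1.2) allows a change of norm when both factors are Hilbert spaces.

**Corollary 3.8.** *Let $X_1,X_2$ be Hilbert spaces and let $K_1,K_2$ be bounded. Under the Lipschitz assumptions of Section 1, system (1.2) has a solution whenever $\Lambda\le1$.*

*Proof.* On $(X_1^*)^2\times(X_2^*)^2$, define

$$T(u_1,u_2,v_1,v_2)=R_1(x_1)\times R_2(x_1)\times A_1(x_2)\times A_2(x_2),\qquad x_i=S_i(u_i,v_i).$$

This mapping has closed values and bounded range. Its componentwise Lipschitz constants form a nonnegative $4\times4$ matrix $\Gamma$ whose square has positive entries. The nonzero eigenvalues of $\Gamma$ are those of the matrix with rows $(b_ik_i,c_i\mu_i)$, $i=1,2$. Its spectral radius $\rho$ is therefore at most $\Lambda$.

Let $l,r$ be positive left and right Perron eigenvectors of $\Gamma$. The Cauchy–Schwarz inequality gives

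$$\sum_i\frac{l_i}{r_i}(\Gamma d)_i^2\le\rho^2\sum_i\frac{l_i}{r_i}d_i^2\qquad\forall d\in\mathbb R_+^4.$$

Thus $T$ is nonexpansive for the Hilbert norm with weights $l_i/r_i$. Apply Theorem 3.6 on a ball containing its range. $\square$

## 4. Commentaries

We close with the relation of these results to earlier work and with their limits.

1. Theorems 3.4 and 3.5 show that "compact" cannot be replaced by "closed and bounded" in the theorems of Lim [6] and Lami Dozo [5]. Theorem 3.7 determines exactly when the closed-valued principle used in [1–3] survives at constant $1$, on bounded sets, among $\ell_p$-sums of two infinite-dimensional spaces with $p<\infty$.

2. The evader's motion along a polygonal line, with a shrinking but positive lead, comes from Besicovitch's solution of Rado's lion and man problem [15]. Safe vertices are a first-order form of the minimal points of Beauzamy and Maurey [16], who also iterated that notion and related it to norm-one projections. The scarcity of blocking functionals is in the spirit of Kakutani's characterization of Euclidean spaces [17]. The present paper adds the passage to a nonexpansive mapping in Lemma 3.1 and the construction of bounded, locally finite trees.

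3. The values (3.1) are unions of segments and are not required to be convex. The counterexamples therefore do not settle the problem for closed convex values in uniformly convex spaces. We also do not treat $p=\infty$, and we do not characterize property (P) for Banach spaces without the sum structure of Theorem 3.7.
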